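# Set Memory: Lipschitz Retraction and Extension via Barycentric Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonempty subsets of a metric space $X$ with at most $n$ points form a metric space $X(n)$ under the Hausdorff distance. Kovalev asked whether $X(n)$ has a Lipschitz retraction onto $X(n-1)$ for every Banach space $X$. The known constructions for Hilbert and Hadamard spaces use a gradient flow, and their constants have order $n^{3/2}$ and $n^2$. We replace the flow by one step of a barycentric retrieval rule adapted from dense associative memory. This gives a $(2n-1)$-Lipschitz retraction in every normed space and every Hadamard space, and linear growth is optimal.

The chain distance behind the rule also yields two extension theorems. First, symmetric products of absolute Lipschitz retracts are absolute Lipschitz retracts. Second, $n$-valued Lipschitz maps between Hilbert spaces extend with a loss that depends only on $n$. These theorems answer questions of Bouafia, De Pauw and Goblet.

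## 1 Introduction

Finite subset spaces go back to Borsuk and Ulam (1931). They describe unordered collections whose members may merge or split, such as cluster centers or the patterns stored in a memory. They are nested, $X=X(1)\subset X(2)\subset\cdots$. A retraction $X(n)\to X(n-1)$ is a rule that compresses $n$ points into at most $n-1$ and leaves smaller sets unchanged. The obvious rule, merging the closest pair, is discontinuous when two pairs tie.

Kovalev (2016) constructed a Lipschitz rule in Hilbert spaces, and Bačák and Kovalev (2016) extended it to Hadamard spaces. Both proofs use the fact that the gradient flow of a convex function does not expand distances, which is unavailable for a general norm. In normed spaces, Akofor (2019) obtained Lipschitz retractions for $n\le3$, and retractions that are Hölder continuous on bounded sets for larger $n$. To our knowledge, the following question of Kovalev (2016) has remained open for every $n\ge4$:

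> *Does every Banach space $X$ admit a Lipschitz retraction from $X(n)$ onto $X(n-1)$?*

The growth of the best constant was also undetermined. Even in Hilbert space, the known bounds had orders $n$ (Akofor and Kovalev, 2021) and $n^{3/2}$.

Our starting point is the graph associative memory of Shi (2026), which faces a similar obstacle. Its patterns are Laplacians compared in the operator norm, and that norm is not differentiable. Shi therefore retrieves by a Gibbs-weighted barycenter instead of gradient descent. The update needs only distances and convex combinations. We apply it with the stored points themselves as queries, and compute the weights from a chain distance so that two of the queries always receive the same answer. Our contributions are as follows.

- We construct a $(2n-1)$-Lipschitz retraction in every convex subset of a normed space. This answers Kovalev's question and shows that the best constant has order $n$ in every normed space of dimension at least two.
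- We prove that passing from $X$ to its $n$-point sets or multisets increases the absolute Lipschitz extension constant by a factor of at most $11n$.
- We prove a Kirszbraun theorem for Almgren's multiple-valued maps, with a constant independent of the dimensions of both domain and target.

**Notations.** All normed spaces are real, and $[n]=\{1,\dots,n\}$. The Hausdorff distance is $d_H$. We write $X^{[n]}$ for the multisets of exactly $n$ points of $X$, with the bottleneck metric
$$d_\infty(x,y)=\min_{\sigma}\max_i d(x_i,y_{\sigma(i)}),$$
where $\sigma$ ranges over permutations. Almgren's metric $\mathcal G$ replaces the maximum by the Euclidean norm of the $n$ distances. Thus $d_\infty\le\mathcal G\le\sqrt n\,d_\infty$.

## 2 Barycentric Retrieval on Finite Sets

### 2.1 The Gibbs retrieval operator

Let $\Omega$ be a convex subset of a normed space, let $n\ge2$, and let $x=(x_1,\dots,x_n)\in\Omega^n$. The update of Shi (2026), written for a general norm, sends a query $q$ to
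$$\sum_j w_j(q)x_j,\qquad w_j(q)\propto\exp\{-\beta\|q-x_j\|^2\}.\tag{1}$$
Its output stays in $\Omega$. However, the queries $x_1,\dots,x_n$ usually have $n$ different outputs. To obtain a retraction, two outputs must coincide. The displacements must also tend to zero with the separation
$$\delta=\delta(x):=\min_{i\ne j}\|x_i-x_j\|.$$

### 2.2 The chain distance and its cluster representation

For $t\ge0$, let $G_t(x)$ be the graph on $[n]$ that joins $i$ and $j$ when $\|x_i-x_j\|\le t$. The *chain distance* $u_{ij}(x)$ is the least $t$ for which $i$ and $j$ lie in one component of $G_t(x)$. Equivalently, it is the minimum, over paths from $i$ to $j$, of the longest step. The component of $i$ is
$$C_i(t)=\{j:u_{ij}\le t\}.$$
For a nonempty $C\subset[n]$, put $\bar x_C=|C|^{-1}\sum_{j\in C}x_j$.

We use two properties. If each point moves by at most $\varepsilon$, then $\delta$ and every $u_{ij}$ change by at most $2\varepsilon$. If $i,j$ is a closest pair, then $C_i(t)=C_j(t)$ for all $t\ge\delta$.

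### 2.3 The retrieval operator on sets

In (1), we replace the norm distance by the chain distance, and the Gaussian profile by a hard cutoff:
$$w_{ij}(\beta)=\frac{\mathbf 1\{\beta u_{ij}\le1\}}{\sum_\ell\mathbf 1\{\beta u_{i\ell}\le1\}}.$$
When $\beta\le1/\delta$, the two members of a closest pair have identical weights. These weights are discontinuous in $x$, so we average over all such inverse temperatures:
$$\mathcal T_i(x):=\delta\int_0^{1/\delta}\sum_jw_{ij}(\beta)\,x_j\,d\beta=\int_1^\infty\bar x_{C_i(s\delta)}\,\frac{ds}{s^2}.\tag{2}$$
The last expression also makes sense for $\delta=0$, where it equals $x_i$.

For $A\in\Omega(n)$, list its points as $x\in\Omega^n$, with repetitions if $|A|<n$, and set
$$\mathcal R(A):=\{\mathcal T_1(x),\dots,\mathcal T_n(x)\}.$$
Neither $\mathcal R(A)$ nor $\delta(A):=\delta(x)$ depends on the listing. The integral in (2) is a finite sum.

**Algorithm 1: One-step set retrieval (operator $\mathcal R$)**

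1. If $|A|<n$, return $A$.
2. Compute $\delta$ and all chain distances $u_{ij}$.
3. For each $i$, let $0=t_0<\dots<t_m$ be the distinct values of $u_{ij}$, and put $t_{m+1}=\infty$. Compute
$$\mathcal T_i=\sum_{\ell=0}^m\Big(\frac{\delta}{\max\{\delta,t_\ell\}}-\frac{\delta}{t_{\ell+1}}\Big)\bar x_{C_i(t_\ell)}.$$
4. Return $\{\mathcal T_1,\dots,\mathcal T_n\}$.

### 2.4 Gradient flow

The earlier approach follows the gradient flow of $\sum_{i<j}\|x_i-x_j\|$ until two points collide. In a Hilbert space, this flow is nonexpansive for the $\ell_2$ product norm on $X^n$. The Hausdorff distance is locally the $\ell_\infty$ product norm, and converting between the two costs a factor $\sqrt n$. We estimate (2) directly in the $\ell_\infty$ product norm. This removes both that factor and the need for an inner product.

## 3 Retraction and Extension Guarantees

### 3.1 Retraction in Every Normed Space

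**Theorem 3.1 (Linear Lipschitz retraction).** *Let $\Omega$ be a convex subset of a normed space, and let $n\ge2$. Then:*

1. *$\mathcal R$ maps $\Omega(n)$ into $\Omega(n-1)$ and is the identity on $\Omega(n-1)$.*
2. *$\mathcal R(A)\subset\operatorname{conv}A$ and $d_H(\mathcal R(A),A)\le\frac{n-1}2\,\delta(A)$ for all $A\in\Omega(n)$.*
3. *$d_H(\mathcal R(A),\mathcal R(B))\le(2n-1)\,d_H(A,B)$ for all $A,B\in\Omega(n)$.*

A *$\Gamma$-Lipschitz barycenter* on a metric space $X$ is a map from finitely supported probability measures to $X$. It must send the point mass at $x$ to $x$, and be $\Gamma$-Lipschitz for the Wasserstein distance $W_1$. Every Hadamard space has one with $\Gamma=1$ (Sturm, 2003).

**Corollary 3.2 (Barycentric spaces).** *If $X$ has a $\Gamma$-Lipschitz barycenter, then there is a $\Gamma(2n-1)$-Lipschitz retraction $X(n)\to X(n-1)$ for every $n\ge2$.*

**Remark 3.1.** Kovalev's bound in Hilbert space is $\max\{n^{3/2},2n-1\}$. Theorem 3.1 removes the first term and holds for every norm. For example, take $\Omega$ to be the weighted graph Laplacians on a fixed vertex set, with the operator norm. The theorem then compresses $n$ graph memories into at most $n-1$ graphs, with a constant independent of the number of vertices.

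### 3.2 Absolute Lipschitz Retracts

**Definition 3.1 (Extension constants).** For metric spaces $Z$ and $Y$, let $e(Z,Y)$ be the infimum of all $\lambda$ with the following property: for every $L$, each $L$-Lipschitz map from a nonempty subset of $Z$ to $Y$ has a $\lambda L$-Lipschitz extension to $Z$. Put $\operatorname{ae}(Y)=\sup_Ze(Z,Y)$. The space $Y$ is an *absolute Lipschitz retract* if $\operatorname{ae}(Y)<\infty$.

A retraction extends one particular map, the identity of $X(n-1)$. To extend an arbitrary multiple-valued map, we define a chain distance on pairs consisting of a domain point and a candidate value. A single-valued extension then takes the place of the barycenter.

**Theorem 3.3 (Symmetric products of absolute retracts).** *For every absolute Lipschitz retract $X$ and every $n\ge1$,*
$$\operatorname{ae}(X(n))\le11n\operatorname{ae}(X),\qquad\operatorname{ae}(X^{[n]})\le11n\operatorname{ae}(X).$$

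**Remark 3.2.** Since $\operatorname{ae}(\ell_\infty^d)=1$, the identity of $\ell_\infty^d(n)$ extends to an $O(n)$-Lipschitz map $F$ on all nonempty compact subsets of $\ell_\infty^d$. The triangle inequality gives $d_H(A,F(A))\le O(n)\inf_{|B|\le n}d_H(A,B)$. Hence $F$ is an approximate $n$-center rule whose stability depends on neither the dimension nor the number of data points.

### 3.3 A Multiple-Valued Kirszbraun Theorem

A Banach space has *martingale type 2* with constant $\kappa\ge1$ if $\mathbb E\|\sum_jd_j\|^2\le\kappa^2\sum_j\mathbb E\|d_j\|^2$ for every finite martingale difference sequence $(d_j)$ in it. It is *2-convex* with constant $\gamma$ if
$$2\|x\|^2+2\gamma^{-2}\|y\|^2\le\|x+y\|^2+\|x-y\|^2\qquad\text{for all }x,y.$$
Hilbert spaces have $\kappa=\gamma=1$.

**Theorem 3.4 (Dimension-free extension).** *There is an absolute constant $C$ with the following property. If $Z$ has martingale type 2 with constant $\kappa$, and $X$ is 2-convex with constant $\gamma$, then*
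$$e(Z,X(n))\le C\kappa\gamma\,n,\qquad e(Z,X^{[n]})\le C\kappa\gamma\,n.$$
*In particular, for Hilbert spaces $H$ and $H'$ of any dimensions,*
$$e\big(H,(H'^{[n]},\mathcal G)\big)\le Cn^{3/2}.$$

**Remark 3.3.** For $1<q\le2\le p<\infty$, one may take $\kappa=\sqrt{p-1}$ for $L_p$ and $\gamma=1/\sqrt{q-1}$ for $L_q$ (see Naor et al., 2006). The theorem therefore covers multiple-valued maps from $L_p$ to $L_q$.

## 4 Extremal Examples

Two examples in the Euclidean plane $\mathbb C$ show that the linear dependence on $n$ is necessary.

### 4.1 Subsets of a Circle

The linear lower bound for retractions is due to Akofor and Kovalev (2021). We include an argument for completeness.

Tuffley (2002) proved that $S^1(2m-1)$ and $S^1(2m)$ are both homotopy equivalent to $S^{2m-1}$, and that the inclusion between them induces multiplication by $\pm2$ on $H_{2m-1}$. Consequently, for every $n\ge2$, the inclusion $S^1(n-1)\subset S^1(n)$ has no left inverse on homology. There is thus no continuous retraction $S^1(n)\to S^1(n-1)$.

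Suppose that $R:\mathbb C(n)\to\mathbb C(n-1)$ is an $L$-Lipschitz retraction with $L<n/(2\pi)$. Every $A\in S^1(n)$ is within $2\pi/n$ of some $A'\in S^1(n-1)$. Then $d_H(R(A),A')<1$, so $0\notin R(A)$. Projecting $R(A)$ radially gives a continuous retraction onto $S^1(n-1)$, a contradiction. Hence $L\ge n/(2\pi)$. In particular, $\operatorname{ae}(\mathbb C(n))\ge(n+1)/(2\pi)$, whereas $\operatorname{ae}(\mathbb C)\le\sqrt2$.

Now let $X$ be a normed space of dimension at least two. An Auerbach basis of a plane in $X$ and the Hahn–Banach theorem give real-linear maps $J:\mathbb C\to X$ and $P:X\to\mathbb C$, of norm at most $\sqrt2$, with $PJ=I$. Composing with them shows that every retraction $X(n)\to X(n-1)$ has Lipschitz constant at least $n/(4\pi)$. The best constant therefore lies between $n/(4\pi)$ and $2n-1$.

### 4.2 Complex Roots

Let $S=\{z:|z|=1/n\}$, and let $f(z)\in\mathbb C^{[n]}$ consist of the roots of $\zeta^n=nz$. If $z,z'\in S$ subtend an angle $\theta\le\pi$, then
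$$d_\infty(f(z),f(z'))\le\theta/n\le\tfrac\pi2|z-z'|.$$

Let $F$ be a Lipschitz extension to $\mathbb C$. The product of the $n$ points of $F(z)$ is continuous in $z$, and equals $(-1)^{n+1}nz$ on $S$. Its winding number forces it to vanish at some $z_0$ with $|z_0|<1/n$. So $F(z_0)$ contains $0$, and is at distance at least $1$ from every value of $f$. Since $z_0$ is within $1/n$ of $S$, we get $\operatorname{Lip}F\ge n$ for both $d_\infty$ and $\mathcal G$. Therefore
$$e(\mathbb C,\mathbb C^{[n]})\ge\frac{2n}\pi,\qquad e\big(\mathbb C,(\mathbb C^{[n]},\mathcal G)\big)\ge\frac{2\sqrt n}\pi .$$

## 5 Conclusion and Limitations

Barycentric retrieval with a chain distance gives Lipschitz retractions of finite subset spaces in every norm. A related chain distance reduces multiple-valued extension to single-valued extension.

The order $n$ is optimal in Theorems 3.1 and 3.3, and in the bottleneck version of Theorem 3.4. We do not prove a matching lower bound for the Hausdorff version of Theorem 3.4. For Almgren's metric, the Hilbert extension constant is finite, but we locate it only between orders $\sqrt n$ and $n^{3/2}$. Finally, the retraction has a closed formula, while the extensions rely on existence theorems.

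**AI use statement.** This paper was written by an AI system. The accounts of earlier work, other than Shi (2026), are from memory and were not checked against the originals.

## Appendix A. Related Work

**Finite subset spaces.** Kovalev (2015) proved that the finite subset spaces of the line are absolute Lipschitz retracts. Lipschitz retractions are known in Hilbert spaces, Hadamard spaces and finite-dimensional normed spaces; see Akofor and Kovalev (2021). Kovalev (2022) calls their existence the Lipschitz clustering property and studies it in general metric spaces.

**Multiple-valued maps.** Almgren's (2000) embedding and retraction give an extension constant that depends on $n$ and on the dimension of the target. Goblet (2009) and De Lellis and Spadaro (2011) obtain constants that depend instead on the dimension of the domain. Extension with constant one fails (De Lellis, Grisanti and Tilli, 2004). Bouafia, De Pauw and Goblet (2015) ask whether the constant is finite between infinite-dimensional Hilbert spaces. They also ask whether $X^{[n]}$ is an absolute Lipschitz retract whenever $X$ is. Theorems 3.4 and 3.3 answer these questions affirmatively.

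**Relation to our construction.** Softmax retrieval is the update of modern Hopfield networks (Ramsauer et al., 2021). From Shi (2026) we take its use as a substitute for gradient descent under a nonsmooth norm. Barycenters with a hard cutoff appear in mean shift (Fukunaga and Hostetler, 1975). The chain distance is the single-linkage ultrametric, whose stability is studied by Carlsson and Mémoli (2010). Averaging over random scales is a standard tool in Lipschitz extension (Lee and Naor, 2005). Inequality (5) below makes the projection $\pi$ a Lipschitz light map, a notion of Cheeger and Kleiner (2013). The martingale argument in B.5 follows Naor et al. (2006), who build on the decomposition of Lyons and Zheng.

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

The argument has three steps:

- We bound how far a cluster mean moves as the cluster grows, and deduce the displacement bound.
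- We show that $\mathcal T=(\mathcal T_1,\dots,\mathcal T_n)$ is Lipschitz on ordered tuples.
- We pass from tuples to sets.

Call a nonempty $C\subset[n]$ *$t$-connected for $x$* if it induces a connected subgraph of $G_t(x)$.

**Lemma B.1 (Drift of a cluster mean).** *If $C\subset C'$ are both $t$-connected for $x$, then*
$$\|\bar x_{C'}-\bar x_C\|\le\tfrac t2\,(|C'|-|C|).$$

*Proof.* Since $C'$ is $t$-connected, we can add the elements of $C'\setminus C$ one at a time while keeping the set $t$-connected. It is therefore enough to treat $C'=C\cup\{j\}$ with $|C|=k$.

Order the elements of $C$ by their graph distance from $j$ in the subgraph induced by $C'$. The $\ell$-th element has graph distance at most $\ell$, so its point lies within $\ell t$ of $x_j$. Hence $\|x_j-\bar x_C\|\le t(k+1)/2$. The claim follows from $\bar x_{C'}-\bar x_C=(x_j-\bar x_C)/(k+1)$. ∎

**Step 1: Collision and displacement.** If $\delta=0$, then $\mathcal T(x)=x$, so $\mathcal R$ fixes $\Omega(n-1)$. Suppose that $\delta>0$. Each $\mathcal T_i(x)$ is a convex combination of the $x_j$. For a closest pair $i,j$, the integrands in (2) agree, so $\mathcal T_i(x)=\mathcal T_j(x)$. This proves part 1 and the inclusion in part 2.

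Apply Lemma B.1 at each value of $t$ at which $C_i(t)$ grows, starting from $C_i(0)=\{i\}$. This gives
$$\|\bar x_{C_i(t)}-x_i\|\le\frac12\sum_{j\ne i}u_{ij}\,\mathbf 1\{u_{ij}\le t\}.$$
Since $u_{ij}\ge\delta$ for $j\ne i$, integration yields
$$\|\mathcal T_i(x)-x_i\|\le\frac12\sum_{j\ne i}u_{ij}\int_{u_{ij}/\delta}^\infty\frac{ds}{s^2}=\frac{n-1}2\,\delta.\tag{3}$$
This completes part 2.

**Step 2: Ordered tuples.** Write $\|x-y\|_\infty=\max_i\|x_i-y_i\|$. We claim that, at every $x\in\Omega^n$,
$$\limsup_{y\to x}\frac{\|\mathcal T(y)-\mathcal T(x)\|_\infty}{\|y-x\|_\infty}\le2n-1.\tag{4}$$
Put $\varepsilon=\|y-x\|_\infty$. If $\delta(x)=0$, then $\delta(y)\le2\varepsilon$, and (3) bounds the numerator by $n\varepsilon$.

Now suppose that $\delta=\delta(x)>0$ and that $\eta:=2\varepsilon/\delta<1$. Fix $i$ and $s\ge1$. Let $C$ be the component of $i$ in $G_{s\delta(x)}(x)$, and let $C'$ be its component in $G_{s\delta(y)}(y)$.

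An edge of the second graph has length, measured in $x$, at most
$$s\delta(y)+2\varepsilon\le s\delta(1+\eta)+\eta\delta\le t,\qquad\text{where }t:=s\delta(1+2\eta).$$
Thus $C$ and $C'$ are both $t$-connected for $x$. So is $C\cup C'$, because both sets contain $i$. Apply Lemma B.1 to $C\subset C\cup C'$ and to $C'\subset C\cup C'$, and use $\|\bar y_{C'}-\bar x_{C'}\|\le\varepsilon$. We obtain
$$\|\bar y_{C'}-\bar x_C\|\le\varepsilon+\frac{s\delta(1+2\eta)}2\,|C\triangle C'|.$$

An index $j\ne i$ belongs to $C\triangle C'$ only when $s$ lies between
$$v_j=\frac{u_{ij}(x)}{\delta(x)}\qquad\text{and}\qquad v_j'=\frac{u_{ij}(y)}{\delta(y)}.$$
The numbers $u_{ij}(x)$ and $\delta(x)$ are at least $\delta$, and each changes by at most $\eta\delta$ on passing to $y$. Each is therefore multiplied by a factor in $[1-\eta,1+\eta]$, and
$$|\log(v_j'/v_j)|\le\log\frac{1+\eta}{1-\eta}.$$
Integrating against $ds/s^2$ and substituting $\delta=2\varepsilon/\eta$ gives
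$$
\begin{aligned}
\|\mathcal T_i(y)-\mathcal T_i(x)\|
&\le\varepsilon+\frac{\delta(1+2\eta)}2\sum_{j\ne i}\Big|\log\frac{v_j'}{v_j}\Big|\\
&\le\varepsilon\Big(1+(n-1)\,\frac{1+2\eta}{\eta}\log\frac{1+\eta}{1-\eta}\Big).
\end{aligned}
$$
The factor in parentheses tends to $2n-1$ as $\eta\to0$. This proves (4), and in particular $\mathcal T$ is continuous.

To make the bound global, take distinct $x,y\in\Omega^n$ and $L>2n-1$. Put $x^\tau=(1-\tau)x+\tau y\in\Omega^n$. The set of $\tau\in[0,1]$ with
$$\|\mathcal T(x^\tau)-\mathcal T(x)\|_\infty\le L\tau\|y-x\|_\infty$$
is closed and contains $0$. Applying (4) at $x^\tau$ for its largest element $\tau$ shows that this element is $1$. Hence $\mathcal T$ is $(2n-1)$-Lipschitz.

**Step 3: Sets.** Let $h=d_H(A,B)$, and assume by symmetry that $\delta(A)\ge\delta(B)$.

If $\delta(A)>2h$, the $n$ closed balls of radius $h$ about the points of $A$ are disjoint, and each meets $B$. Since $|B|\le n$, the two sets have listings with $\|x-y\|_\infty\le h$. Step 2 then gives part 3.

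If $\delta(A)\le2h$, then (3) gives
$$d_H(\mathcal R(A),\mathcal R(B))\le h+\frac{n-1}2\big(\delta(A)+\delta(B)\big)\le(2n-1)h.\qquad∎$$

### B.2 Proof of Corollary 3.2

Give the finitely supported signed measures of total mass zero the norm
$$\|\nu\|=\sup\Big\{\int\varphi\,d\nu:\operatorname{Lip}\varphi\le1\Big\}.$$
By Kantorovich–Rubinstein duality, $W_1(\mu,\mu')=\|\mu-\mu'\|$. After subtracting a fixed point mass, the finitely supported probability measures thus form a convex subset $\Omega$ of a normed space. Point masses embed $X$ isometrically in $\Omega$.

Given $A\in X(n)$, embed it in $\Omega(n)$, apply $\mathcal R$, and replace each resulting measure by its barycenter. The output has at most $n-1$ points, and equals $A$ when $|A|<n$. The three maps have Lipschitz constants at most $1$, $2n-1$ and $\Gamma$. ∎

### B.3 Reduction to Single-Valued Extension

**Lemma B.2 (Unfolding).** *Let $X$ be a complete metric space, and let $S$ be a nonempty subset of a metric space $Z$. Let $f$ be a $1$-Lipschitz map from $S$ to $X(n)$ or to $X^{[n]}$. There are a metric space $(W,D)$ and a $1$-Lipschitz map $\pi:W\to Z$ with the following properties.*

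1. *For all $m\ge1$ and $w_0,\dots,w_m\in W$,*
$$D(w_0,w_m)\le\operatorname{diam}\{\pi w_0,\dots,\pi w_m\}+2\max_jD(w_{j-1},w_j).\tag{5}$$
2. *For every $\lambda>11n\,e(W,X)$, the map $f$ has a $\lambda$-Lipschitz extension to $Z$.*

*Proof.* The space $X(n)$ is closed in the complete space of nonempty compact subsets of $X$. The space $X^{[n]}$ is a quotient of $X^n$ by a finite group of isometries. Both are therefore complete. So $f$ extends to the closure of $S$, and we may assume that $S$ is closed.

**The space $W$.** For each $z\in Z$, choose $a(z)\in S$ with
$$h(z):=d_Z(z,a(z))\le2\,d_Z(z,S).$$
In particular, $a(z)=z$ on $S$. No regularity of $a$ is required. Put
$$W=\{(z,x):z\in Z,\ x\in f(a(z))\},\qquad\pi(z,x)=z.$$
A *$t$-chain* is a finite sequence $(z_0,x_0),\dots,(z_m,x_m)$ in $W$ such that
$$\operatorname{diam}\{z_0,\dots,z_m\}\le t\qquad\text{and}\qquad d(x_{j-1},x_j)\le t+h(z_{j-1})+h(z_j)\ \text{ for all }j.$$
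Let $D(w,w')$ be the infimum of the $t\ge0$ for which some $t$-chain joins $w$ to $w'$.

The function $D$ is finite and symmetric, and it vanishes on the diagonal. Concatenating a $t$-chain and a $t'$-chain at a common endpoint gives a $(t+t')$-chain. Hence $D$ is a pseudometric. By definition, $d_Z(\pi w,\pi w')\le D(w,w')$. We identify points at distance zero, and $\pi$ descends to the quotient.

**Proof of (5).** Let $\Delta$ be the diameter in (5), and take $t>\max_jD(w_{j-1},w_j)$. Join each consecutive pair by a $t$-chain and concatenate. The first coordinate of every point of the result lies within $t$ of some $\pi w_j$. The result is therefore a $(\Delta+2t)$-chain. Taking the infimum over $t$ proves (5).

**The values over $S$.** We claim that $g_0(s,x):=x$ is $11n$-Lipschitz on $\pi^{-1}(S)$.

Consider a $t$-chain $(z_j,x_j)_{j=0}^m$ with $z_0=s\in S$. Every $z_j$ is within $t$ of $s$. Hence $h(z_j)\le2t$ and $d_Z(a(z_j),s)\le3t$. As $f$ is $1$-Lipschitz, there are points $y_j\in f(s)$ with $d(x_j,y_j)\le3t$, and we take $y_0=x_0$.

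The chain condition gives $d(x_{j-1},x_j)\le5t$, so $d(y_{j-1},y_j)\le11t$. The $y_j$ take at most $n$ values. Deleting loops from this sequence leaves at most $n-1$ steps from $y_0$ to $y_m$. Consequently,
$$d(x_0,x_m)\le11(n-1)t+3t\le11nt.$$
This proves the claim. It also shows that $g_0$ is well defined on the quotient.

**The extension.** Extend $g_0$ to a $\lambda$-Lipschitz map $g:W\to X$, and define
$$F(z)=\{g(z,x):x\in f(a(z))\},$$
keeping multiplicities in the multiset case. Then $F$ takes values in the required space, and $F=f$ on $S$.

For $z,z'\in Z$, the distance between $f(a(z))$ and $f(a(z'))$ is at most
$$\rho:=d_Z(z,z')+h(z)+h(z').$$
Suppose that $x\in f(a(z))$ and $x'\in f(a(z'))$ satisfy $d(x,x')\le\rho$. Then the two-term sequence $(z,x),(z',x')$ is a $d_Z(z,z')$-chain, so
$$d\big(g(z,x),g(z',x')\big)\le\lambda\,d_Z(z,z').$$
In the set case, every point of either set has such a partner in the other. In the multiset case, the partners can be chosen by a bijection. In both cases $F$ is $\lambda$-Lipschitz. ∎

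### B.4 Proof of Theorem 3.3

An absolute Lipschitz retract is a retract of its completion, so it is complete. Let $f$ be an $L$-Lipschitz map from $S\subset Z$ to $X(n)$ or $X^{[n]}$. If $L=0$, extend it by a constant. Otherwise, rescale the metric of $Z$ so that $L=1$. The result follows from Lemma B.2 and $e(W,X)\le\operatorname{ae}(X)$. ∎

### B.5 Proof of Theorem 3.4

A metric space $(W,D)$ has *Markov type 2* with constant $M$ if
$$\mathbb E\,D(\phi(\xi_0),\phi(\xi_m))^2\le M^2m\;\mathbb E\,D(\phi(\xi_0),\phi(\xi_1))^2$$
for every stationary reversible Markov chain $(\xi_j)$ on a finite set, every map $\phi$ from that set to $W$, and every $m\ge1$. We use the following result.

**Ball's extension theorem** (Ball, 1992; see also Naor et al., 2006). *There is an absolute constant $C_0$ such that $e(W,X)\le C_0M\gamma$ whenever $W$ has Markov type 2 with constant $M$ and the Banach space $X$ is 2-convex with constant $\gamma$.*

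Rescale the norm of $Z$ so that the given map is $1$-Lipschitz. This does not change $\kappa$. Take $W$ and $\pi$ from Lemma B.2. We show that $W$ has Markov type 2 with constant $16\kappa$.

Fix a chain, a map $\phi$ and an integer $m\ge1$, discarding states of stationary probability zero. Put
$$w_j=\phi(\xi_j),\qquad z_j=\pi w_j,\qquad\sigma^2=\mathbb E\,D(w_0,w_1)^2,\qquad\psi(i)=\mathbb E[z_1-z_0\mid\xi_0=i].$$
Since $\pi$ is $1$-Lipschitz, $z_j-z_{j-1}$ has $L^2$ norm at most $\sigma$. By Jensen's inequality, so does $\psi(\xi_j)$. Define
$$p_j=z_j-z_{j-1}-\psi(\xi_{j-1}),\qquad q_j=z_{j-1}-z_j-\psi(\xi_j).$$
The sequence $p_1,\dots,p_m$ is a martingale difference sequence. By reversibility, so is $q_m,\dots,q_1$. Each term has $L^2$ norm at most $2\sigma$. Summing $p_j-q_j$ gives
$$2(z_k-z_0)=\sum_{j\le k}p_j-\sum_{j\le k}q_j-\big(\psi(\xi_k)-\psi(\xi_0)\big).$$

For each term on the right, we bound the $L^2$ norm of its largest norm over $1\le k\le m$.

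- For the first term, Doob's inequality and martingale type give $4\kappa\sigma\sqrt m$.
- The second is a difference of two partial sums of the reversed sequence, so it contributes at most $8\kappa\sigma\sqrt m$.
- For the third, bounding a maximum of squares by their sum gives $2\sigma\sqrt m$.

It follows that
$$\Big(\mathbb E\max_{k\le m}\|z_k-z_0\|^2\Big)^{1/2}\le(6\kappa+1)\sigma\sqrt m\le7\kappa\sigma\sqrt m.$$
Also, $\mathbb E\max_jD(w_{j-1},w_j)^2\le m\sigma^2$. The diameter in (5) is at most $2\max_k\|z_k-z_0\|$, so
$$\big(\mathbb E\,D(w_0,w_m)^2\big)^{1/2}\le14\kappa\sigma\sqrt m+2\sigma\sqrt m\le16\kappa\sigma\sqrt m.$$

Ball's theorem now gives $e(W,X)\le16C_0\kappa\gamma$. Lemma B.2 yields the first two bounds with $C=176\,C_0$. The bound for $\mathcal G$ follows from $d_\infty\le\mathcal G\le\sqrt n\,d_\infty$. ∎

## References

- E. Akofor (2019). On Lipschitz retraction of finite subsets of normed spaces. *Israel J. Math.* 234.
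- E. Akofor and L. V. Kovalev (2021). Growth rate of Lipschitz constants for retractions between finite subset spaces. *Studia Math.* 260.
- F. J. Almgren (2000). *Almgren's Big Regularity Paper.* World Scientific.
- M. Bačák and L. V. Kovalev (2016). Lipschitz retractions in Hadamard spaces via gradient flow semigroups. *Canad. Math. Bull.* 59.
- K. Ball (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.
- K. Borsuk and S. Ulam (1931). On symmetric products of topological spaces. *Bull. Amer. Math. Soc.* 37.
- P. Bouafia, T. De Pauw and J. Goblet (2015). Existence of $p$ harmonic multiple valued maps into a separable Hilbert space. *Ann. Inst. Fourier* 65.
- G. Carlsson and F. Mémoli (2010). Characterization, stability and convergence of hierarchical clustering methods. *J. Mach. Learn. Res.* 11.
- J. Cheeger and B. Kleiner (2013). Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$. *Geom. Funct. Anal.* 23.
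- C. De Lellis, C. R. Grisanti and P. Tilli (2004). Regular selections for multiple-valued functions. *Ann. Mat. Pura Appl.* 183.
- C. De Lellis and E. Spadaro (2011). $Q$-valued functions revisited. *Mem. Amer. Math. Soc.* 211.
- K. Fukunaga and L. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21.
- J. Goblet (2009). Lipschitz extension of multiple Banach-valued functions in the sense of Almgren. *Houston J. Math.* 35.
- L. V. Kovalev (2015). Symmetric products of the line: embeddings and retractions. *Proc. Amer. Math. Soc.* 143.
- L. V. Kovalev (2016). Lipschitz retraction of finite subsets of Hilbert spaces. *Bull. Aust. Math. Soc.* 93.
- L. V. Kovalev (2022). Lipschitz clustering in metric spaces. *J. Geom. Anal.* 32.
- J. R. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
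- A. Naor, Y. Peres, O. Schramm and S. Sheffield (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.
- H. Ramsauer et al. (2021). Hopfield networks is all you need. *ICLR.*
- Z. Shi (2026). Graph Memory: Spectral Associative Memory via Dirichlet Energy. arXiv:2609.32365.
- K.-T. Sturm (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
- C. Tuffley (2002). Finite subset spaces of $S^1$. *Algebr. Geom. Topol.* 2.
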